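\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Fset}{\mathbb{F}}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\minrank}{minrk}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{{\bf A Short Proof of Haviv's Topological Bounds on the Dimension of Orthogonal Representations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haviv showed that two topological lower bounds on the chromatic number, the $2$-colorability-defect and B\'ar\'any's bound, yield lower bounds on the real and complex orthogonality dimension and on the real minrank of the complement graph.
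Alishahi and Meunier strengthened his results and extended them to all fields, using a Fan-type lemma for the cross-index of Hom complexes.
We derive all of Haviv's inequalities for these two bounds, in the stronger form and over every field, from one application of the Borsuk-Ulam theorem to an explicit map.
The rest of the proof is elementary linear algebra.
\end{abstract}

\section{Introduction}

Let $G$ be a finite graph and let $\Fset$ be a field.
Vectors $u_i \in \Fset^k$, one for each vertex $i$, form an {\em orthogonal representation} of $G$ if none of them is orthogonal to itself, while $\langle u_i,u_j \rangle = 0$ whenever $i$ and $j$ are distinct and non-adjacent.
The least possible $k$ is the {\em orthogonality dimension} $\xi_\Fset(G)$.
Here $\langle \cdot,\cdot \rangle$ is the standard bilinear form. Over $\Cset$ one may take the Hermitian form instead, and everything below holds for both choices.
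Such representations go back to the work of Lov\'asz~\cite{Lovasz79} on the Shannon capacity. The same problem led Haemers~\cite{Haemers81} to a relaxation of $\xi_\Fset$, the {\em minrank} parameter $\minrank_\Fset$ (see Definition~\ref{def:minrank}).

For a family $\calF$ of nonempty subsets of $[d]=\{1,\ldots,d\}$, the generalized Kneser graph $K(\calF)$ has the members of $\calF$ as vertices and the disjoint pairs as edges.
A proper coloring of $K(\calF)$ becomes an orthogonal representation of its complement once the colors are replaced by standard basis vectors, so $\xi_\Fset(\overline{K(\calF)}) \leq \chi(K(\calF))$.
Lov\'asz's solution of the Kneser conjecture~\cite{LovaszKneser} showed that this chromatic number can be bounded from below by means of the Borsuk-Ulam theorem.
Shorter proofs were found by B\'ar\'any~\cite{Barany78} and Greene~\cite{Greene02}, and a bound for arbitrary families was given by Dol'nikov~\cite{Dolnikov88} and K\v{r}\'{\i}\v{z}~\cite{Kriz92}; see~\cite{MatousekZ04} for a comparison of such bounds.
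Haviv~\cite{Haviv19} discovered that two of them survive the passage from colorings to real orthogonal representations, and Alishahi and Meunier~\cite{AM} then showed that this is so over every field.
The purpose of this paper is to give a simpler proof of these facts.

\subsection{Topological Bounds on the Orthogonality Dimension}

The first bound involves the following parameter.

\begin{definition}\label{def:cd}
Let $\calF$ be a family of nonempty subsets of $[d]$, and consider the colorings of $[d]$ in red, blue, and white under which no member of $\calF$ is all red or all blue.
The smallest number of white elements in such a coloring is the {\em $2$-colorability-defect} $\cd_2(\calF)$.
\end{definition}

\begin{theorem}[\cite{Haviv19,AM}]\label{thm:cd}
Let $\calF$ be a family of nonempty subsets of $[d]$. Over every field $\Fset$,
\begin{enumerate}
  \item $\xi_\Fset(\overline{K(\calF)}) \geq \cd_2(\calF)$, and
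  \item $\minrank_\Fset(\overline{K(\calF)}) \geq \cd_2(\calF)/2$, which improves to $\cd_2(\calF)/2+1$ if $K(\calF)$ has an edge.
\end{enumerate}
\end{theorem}

The hypothesis of the second bound comes from B\'ar\'any's proof. We write $\Sph^{n-1}$ for the unit sphere of $\R^n$.

\begin{theorem}[\cite{Haviv19,AM}]\label{thm:geo}
Let $\calF$ be a family of nonempty subsets of $[d]$, let $t \geq 2$, and let $y_1,\ldots,y_d \in \Sph^{t-2}$.
Assume that for each open hemisphere of $\Sph^{t-2}$ there is a set $A \in \calF$ all of whose points $y_j$, $j \in A$, lie in that hemisphere. Then, over every field $\Fset$,
\begin{enumerate}
  \item $\xi_\Fset(\overline{K(\calF)}) \geq t$, and
  \item $\minrank_\Fset(\overline{K(\calF)}) \geq t/2$, which improves to $t/2+1$ if $K(\calF)$ has an edge.
\end{enumerate}
\end{theorem}

The two main theorems of~\cite{Haviv19} assert that
\[ \xi_\R(\overline{K(\calF)}) \geq n, \qquad \xi_\Cset(\overline{K(\calF)}) \geq \frac{n}{2}, \qquad \minrank_\R(\overline{K(\calF)}) \geq \sqrt{\frac{n}{2}} \]
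for $n=\cd_2(\calF)$ and for $n=t$ respectively.
All six inequalities follow from the statements above (for the minrank, note that an integer $k \geq n/2$ satisfies $k^2 \geq n/2$).
The stronger forms are due to~\cite{AM}.

\subsection{The Proof and Earlier Work}

Our proof can be summarized in a few lines.
For $S \subseteq [d]$, let $U(S)$ be the span of the vectors that represent the members of $\calF$ inside $S$.
Replace each nonzero subspace of this form by a generic vector of $\R^{n-1}$.
A point $x \in \Sph^{n-1}$ gives heights to the elements of $[d]$, and we integrate the generic vectors along the chain of upper level sets.
By the Borsuk-Ulam theorem, the integrals at some $x$ and at $-x$ agree.
A linear relation among generic vectors of $\R^{n-1}$ has at least $n$ terms, so the two chains contain at least $n$ nonzero subspaces altogether.
Hence the dimensions of their top members, which are orthogonal to each other, add up to at least $n$.

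Haviv~\cite{Haviv19} applies the Borsuk-Ulam theorem to weighted sums of the representing vectors themselves.
He must then prevent these sums from degenerating, and does so separately for each parameter: by a choice of signs over $\R$, by a choice of signs after embedding $\Cset^k$ in $\R^{2k}$, and, for the minrank, by a lemma on non-negative matrices followed by a passage to the tensor square.
The geometric bound takes a further argument, in which the map is normalized and projected.
Generic vectors make all of these steps unnecessary.
Lemma~\ref{lemma:main} below has a proof of about the same length as Haviv's first case alone, and it serves both parameters, both theorems, and all fields.

The argument of Alishahi and Meunier~\cite{AM} is the closest to ours.
It is formulated for the cross-index of the Hom complex of the graph, a $\mathbb{Z}_2$-poset.
They order the spans, define a signed labeling of the poset, and find an alternating chain in it by a Fan-type lemma from~\cite{AHM}.
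To arrive at Theorems~\ref{thm:cd} and~\ref{thm:geo}, they then invoke the comparisons between topological invariants in~\cite{STZ,MatousekZ04}.
We need no complexes, indices, or alternating chains, and none of these cited results.
Their method does prove more than we do here, namely bounds in terms of the cross-index itself and the existence of balanced complete bipartite subgraphs with independent sides.

The ingredients of our proof have the following sources.
From~\cite{AM} we take the idea of comparing the spans on the two sides of a complete bipartite subgraph and adding their dimensions.
Placing labels on the moment curve is a known way to prove Fan's lemma; see Musin~\cite{Musin} and Frick and Wellner~\cite{FW}.
Chains of sets that carry many colors were studied by Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY}, and integration over level sets is the Lov\'asz extension of a set function~\cite{Lovasz83}.
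The point configurations are those of B\'ar\'any and Greene, as used in~\cite{Haviv19,ST}.
Our contribution is to combine these into the map~\eqref{eq:f}, from which the dimension bound can be read off directly.

\subsection{Outline}
Section~\ref{sec:prelim} recalls the Borsuk-Ulam theorem, the moment curve, and the minrank parameter.
Section~\ref{sec:bounds} contains the main lemma and the proofs of Theorems~\ref{thm:cd} and~\ref{thm:geo}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Borsuk-Ulam Theorem}

The following is the only topological result that we use.

\begin{theorem}[Borsuk-Ulam Theorem~\cite{Borsuk33}]\label{thm:BU}
If $n \geq 1$ and $f:\Sph^{n-1} \to \R^{n-1}$ is continuous, then $f(x)=f(-x)$ for some $x \in \Sph^{n-1}$.
\end{theorem}

\subsection{The Moment Curve}

Put $\gamma_m(a) = (a,a^2,\ldots,a^m) \in \R^m$.
Any $\ell \leq m$ of the vectors $\gamma_m(1),\gamma_m(2),\ldots$ are linearly independent.
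Indeed, the first $\ell$ coordinates of $\gamma_m(a_1),\ldots,\gamma_m(a_\ell)$ form a matrix with determinant $\prod_i a_i \cdot \prod_{i<j}(a_j-a_i)$.

\subsection{Minrank}

\begin{definition}[\cite{Haemers81}]\label{def:minrank}
A square matrix $M$ over $\Fset$, indexed by the vertices of a graph $G$, {\em represents} $G$ if its diagonal entries are nonzero and $M_{i,j}=0$ whenever $i$ and $j$ are distinct and non-adjacent.
The least rank of such a matrix is denoted by $\minrank_\Fset(G)$.
\end{definition}

\section{Topological Bounds on the Orthogonality Dimension}\label{sec:bounds}

Throughout this section, $\calF$ is a family of nonempty subsets of $[d]$ and $\Fset$ is an arbitrary field.

\subsection{The Main Lemma}

Given points $y_1,\ldots,y_d \in \R^n$ with $n \geq 1$, define the level sets
\[ S_r(x) = \{ j \in [d] \mid \langle x,y_j \rangle > r \} \qquad (x \in \Sph^{n-1},\ r \geq 0). \]
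We say that the points {\em capture} $\calF$ if, for every $x \in \Sph^{n-1}$, some member of $\calF$ is contained in $S_0(x)$ or in $S_0(-x)$.

\begin{lemma}\label{lemma:main}
Suppose that $y_1,\ldots,y_d \in \R^n$ capture $\calF$.
Let $(u_A)_{A \in \calF}$ be nonzero vectors in a vector space over $\Fset$, and for $S \subseteq [d]$ put
\[ U(S) = \spn \{ u_A \mid A \in \calF,\ A \subseteq S \}. \]
Assume that no two disjoint sets $S,T$ satisfy $U(S)=U(T) \neq \{0\}$.
Then there are disjoint sets $S,T \subseteq [d]$ with $\dim U(S) + \dim U(T) \geq n$.
\end{lemma}

\begin{proof}
List the distinct nonzero subspaces of the form $U(S)$ as $W_1,\ldots,W_N$.
Set $g(W_a) = \gamma_{n-1}(a)$ and $g(\{0\})=0$, and define $f:\Sph^{n-1} \to \R^{n-1}$ by
\begin{equation}\label{eq:f}
f(x) = \int_0^\infty g\big(U(S_r(x))\big)\, dr.
\end{equation}
The integrand is a step function that vanishes for large $r$.
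The integrands for $x$ and $x'$ differ only if $r$ lies between $\langle x,y_j \rangle$ and $\langle x',y_j \rangle$ for some $j$. Since $g$ is bounded, $f$ is continuous.
Theorem~\ref{thm:BU} now gives a point $x$ with $f(x)=f(-x)$.

Let $\calC(x)$ be the set of nonzero subspaces among $U(S_r(x))$, $r \geq 0$, and define $\calC(-x)$ in the same way.
A level set does not change when $r$ increases slightly, so each of these subspaces occurs on an interval of positive length.
Thus the equality $f(x)=f(-x)$ reads
\[ \sum_{W \in \calC(x)} \alpha_W \cdot g(W) = \sum_{W \in \calC(-x)} \beta_W \cdot g(W), \]
with all coefficients positive.
No subspace appears on both sides, because $S_r(x)$ and $S_{r'}(-x)$ are disjoint for all $r,r' \geq 0$.
Some subspace does appear, because the points capture $\calF$.
This is therefore a nontrivial linear relation among the vectors $\gamma_{n-1}(a)$, and it must have at least $n$ terms.

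Finally, $\calC(x)$ is a chain of nonzero subspaces of $U(S_0(x))$, so it has at most $\dim U(S_0(x))$ members, and likewise for $-x$. Hence
\[ n \leq |\calC(x)| + |\calC(-x)| \leq \dim U(S_0(x)) + \dim U(S_0(-x)). \qedhere \]
\end{proof}

\begin{corollary}\label{cor:capture}
If some points $y_1,\ldots,y_d \in \R^n$ capture $\calF$, then
\begin{enumerate}
  \item $\xi_\Fset(\overline{K(\calF)}) \geq n$, and
  \item $\minrank_\Fset(\overline{K(\calF)}) \geq n/2$, which improves to $n/2+1$ if $K(\calF)$ has an edge.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, let $(u_A)_{A \in \calF}$ be an orthogonal representation of $\overline{K(\calF)}$ in $\Fset^k$.
For disjoint $S$ and $T$ we have $U(T) \subseteq U(S)^\perp$.
In particular, $U(S)=U(T) \neq \{0\}$ would make some $u_A$ orthogonal to itself, so Lemma~\ref{lemma:main} applies.
The form is non-degenerate, so the sets given by the lemma satisfy
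\[ n \leq \dim U(S) + \dim U(T) \leq \dim U(S) + \dim U(S)^\perp = k. \]

For the second item, let $M$ be a matrix of rank $k$ that represents $\overline{K(\calF)}$, and let $u_A$ be its row indexed by $A$.
Suppose that $S$ and $T$ are disjoint and that $S$ contains a set $A \in \calF$.
All vectors of $U(T)$ vanish in the coordinate $A$, whereas $u_A$ does not, so
\begin{equation}\label{eq:separate}
u_A \in U(S) \setminus U(T).
\end{equation}
Lemma~\ref{lemma:main} thus gives disjoint $S,T$ with $n \leq \dim U(S)+\dim U(T) \leq 2k$.

If $K(\calF)$ has an edge, then $M$ has an invertible diagonal $2 \times 2$ submatrix, so $k \geq 2$.
When one of $U(S),U(T)$ is zero, we get $n \leq k \leq 2k-2$.
Otherwise, by~\eqref{eq:separate}, both are proper subspaces of the row space of $M$, and again $n \leq 2k-2$.
\end{proof}

It remains to find capturing points for each of the two theorems.

\subsection{Proof of Theorem~\ref{thm:cd}}

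\begin{proof}
Put $n=\cd_2(\calF)$. The case $n=0$ is trivial, so assume $n \geq 1$ and take $y_j = \gamma_n(j)$ for $j \in [d]$.
Given $x \in \Sph^{n-1}$, color $S_0(x)$ red, $S_0(-x)$ blue, and the remaining elements white.
The points of the white elements lie in the hyperplane $x^\perp$, so by linear independence there are at most $n-1$ white elements.
By Definition~\ref{def:cd}, some member of $\calF$ is all red or all blue.
Hence the points capture $\calF$, and Corollary~\ref{cor:capture} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geo}}

\begin{proof}
We check that the points $(y_j,1) \in \R^t$ capture $\calF$.
Write $x \in \Sph^{t-1}$ as $(z,c)$ with $z \in \R^{t-1}$ and $c \in \R$. The condition to be checked is the same for $x$ and $-x$, so we may assume $c \geq 0$.
If $z \neq 0$, the hypothesis for the hemisphere centered at $z/\|z\|$ gives a set $A \in \calF$ with $\langle z,y_j \rangle + c > 0$ for all $j \in A$, that is, $A \subseteq S_0(x)$.
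If $z=0$, then $c=1$ and $S_0(x)=[d]$, which contains a member of $\calF$ because the hypothesis forces $\calF \neq \emptyset$.
Corollary~\ref{cor:capture} with $n=t$ completes the proof.
\end{proof}

\end{document}
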